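# A Short Proof of the Offline Safety Theorem for Linear Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spoofed sensors can leave a controller unable to determine the state of its plant. Tan, Ong, Tabuada, and Ames showed that a noise-free discrete-time linear system may still be kept in, or driven toward, a polyhedral safe set. Their offline theorem allows a fixed set of $s$ out of $p>2s$ sensors to be attacked. It assumes that the system is $s$-sparse observable, that the safety constraints can be observed from any $p-2s$ sensors, and that the constraints form a control barrier function on the whole state space. We give a short, self-contained proof. Its key step reads the barrier inequality as saying that the next state is a convex combination of the current state and a safe point. Invariance and convergence then follow from one inequality, and the set of possible states never has to be described. The proof does not use sparse observability, and it gives an explicit convergence rate. We also derive the two online theorems of the same paper, with a correction to the starting time in one of them.

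## I. Introduction

A cyber-physical system acts on what its sensors report, so false readings can cause physical harm. The spoofing of wheel-speed sensors in anti-lock brakes [1] is a well-known demonstration.

A standard model lets the attacker write arbitrary values into an unknown but fixed set of at most $s$ sensors. For linear systems, the state can be recovered under every such attack exactly when the system stays observable after any $2s$ sensors are deleted [2], [3]. Attacks are called *severe* when this condition fails.

Can the system be kept safe even then? Tan, Ong, Tabuada, and Ames [4] give sufficient conditions in their offline theorem [4, Thm. 1], which is the main subject of this paper. Their proof has four stages:

- It describes all plausible initial states and propagates them in time [4, Prop. 1, Cor. 1].
- It uses sparse observability to show that they are finitely many, and encloses them in a union of translated kernels [4, Prop. 2].
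- It reduces a set-valued control barrier function (CBF) constraint to an ordinary one.
- It cites CBF theory [5], [6] for invariance and convergence.

The sequels [7], [8] also work with the whole set of plausible states, and [7] obtains invariance and convergence from the same appeal to CBF theory. We know of no other proof of the offline theorem.

The last stage contains real work. Iterating the CBF inequality shows that the *constraint violations* tend to zero, whereas the theorem concerns the *distance* to a possibly unbounded set. The usual link between the two is an error bound such as Hoffman's [9]. We show that the distance itself contracts at every step, for an elementary reason.

This paper makes the following contributions.

1. For affine constraints, we write the CBF condition as a convex combination and deduce that it shrinks the distance to the safe set by a fixed factor (Lemma 1).
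2. We prove the offline theorem from this lemma and the Cayley–Hamilton theorem, by comparing one plausible trajectory with the true one (Theorem 1). We keep the hypothesis $p>2s$, the kernel condition, and the CBF hypothesis of [4], and we drop $s$-sparse observability.
3. We recover the online results [4, Thms. 2 and 3]. In the second, safety has to be counted from the time at which the CBF condition is first enforced (Remark 3).

Several ingredients come from earlier work. The count of sensors on which two explanations of the data agree is the minimum-distance argument of coding theory, used for sensor attacks in [2]–[4]. Filtering at an arbitrary plausible state and the use of Cayley–Hamilton are from [4]. Al-Eryani [10] applies the same count to a safety output, without full observability, in a study of runtime monitors. Mousavi, Mestres, and Ames [11] use the fact that barrier conditions involve only certain functionals of the state. The convex combination in Lemma 1 is related to the Euler auxiliary system of set invariance theory [12], to the convex combinations of Euler steps in [13], and to the safe goal points of [14]. What we add is its use in place of CBF theory, and the resulting direct proof.

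**Notation:** We write $[p]=\{1,\dots,p\}$, and $C_i$ is the $i$th row of $C$. Vector inequalities hold entrywise. We fix any norm on $\mathbb R^n$ and put $\|x\|_{\mathcal C}=\min_{c\in\mathcal C}\|x-c\|$ for a nonempty closed set $\mathcal C$.

## II. Problem formulation

The setting is that of [4]:

$$
\begin{aligned}
x(\tau+1)&=Ax(\tau)+Bu(\tau),\\
y(\tau)&=Cx(\tau)+e(\tau),\\
\mathcal C&=\{x\in\mathbb R^n: h(x):=Hx+q\ge 0\}.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ the input, $y\in\mathbb R^p$ the measurement, and $e\in\mathbb R^p$ the attack, while $H\in\mathbb R^{l\times n}$ and $q\in\mathbb R^l$. The safe set $\mathcal C$ is closed and convex, and it may be unbounded. When choosing $u(t)$, the controller knows

$$\mathcal D_t=(u(0),\dots,u(t-1),y(0),\dots,y(t)).$$

The following assumption is in force throughout.

**Assumption 1.** At most $s$ of the signals $e_1(\cdot),\dots,e_p(\cdot)$ are not identically zero. Their values are arbitrary and may be chosen with full knowledge of the plant, its state, and the controller.

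**Definition 1** (Control barrier function [4], [6]). Let $\gamma\in(0,1)$. A pair $(x,u)$ satisfies the *CBF condition* if

$$H(Ax+Bu)+q\ \ge\ (1-\gamma)(Hx+q).\tag{2}$$

The function $h$ is a *CBF with constant $\gamma$* if every $x\in\mathbb R^n$ admits such a $u$.

**Definition 2** (Plausible trajectory). Given $\mathcal D_t$, a *trajectory* is a sequence $\hat x(0),\dots,\hat x(t)$ that obeys the first line of (1) with the recorded inputs. It *matches* sensor $i$ if $C_i\hat x(\tau)=y_i(\tau)$ for $0\le\tau\le t$. It is *plausible* if it matches all but at most $s$ sensors.

In other words, the residual $y-C\hat x$ is an attack allowed by Assumption 1, which is how plausibility is defined in [4]. The true trajectory is always plausible.

For $\Lambda\subseteq[p]$, the observability matrix $\mathcal O_\Lambda$ of the sensors in $\Lambda$ has kernel

$$\ker\mathcal O_\Lambda=\{v: C_iA^kv=0\ \text{ for all } i\in\Lambda,\ 0\le k\le n-1\}.$$

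By the Cayley–Hamilton theorem, every power of $A$ is a linear combination of $I,A,\dots,A^{n-1}$. Hence, for any matrix $M$ with $n$ columns,

$$MA^kv=0\ \text{ for } 0\le k\le n-1\quad\Longrightarrow\quad MA^kv=0\ \text{ for all } k\ge0.\tag{3}$$

This is the only outside result used in our proofs. It also shows that letting $k$ run up to some $t\ge n-1$, as in [4], gives the same kernel.

**Problem 1** (Offline). Under conditions on the model alone, find a feedback $u(t)=k_t(\mathcal D_t)$ such that, for every attack,

$$
\begin{aligned}
x(n-1)\in\mathcal C&\ \Longrightarrow\ x(t)\in\mathcal C\ \text{ for all } t\ge n,\\
x(n-1)\notin\mathcal C&\ \Longrightarrow\ \lim_{t\to\infty}\|x(t)\|_{\mathcal C}=0.
\end{aligned}\tag{4}
$$

**Problem 2** (Online). Given recorded data $\mathcal D_t$ with $t\ge n-1$, find conditions on the data and on the later inputs that ensure safety from time $t$ on.

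## III. Safe control from plausible trajectories

We first examine a single step of the dynamics. We then prove the offline theorem, and finally treat the online phase.

### A. Characterization of the CBF condition

**Lemma 1.** *Let $\gamma\in(0,1)$, $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $x^+=Ax+Bu$. Define $z$ by*

$$x^+=(1-\gamma)x+\gamma z.\tag{5}$$

*Then $(x,u)$ satisfies (2) if and only if $z\in\mathcal C$. In that case $\mathcal C$ is nonempty and*

$$\|x^+\|_{\mathcal C}\le(1-\gamma)\|x\|_{\mathcal C}.\tag{6}$$

*Proof.* Since $h$ is affine, (5) gives $h(x^+)-(1-\gamma)h(x)=\gamma h(z)$, which proves the equivalence. Suppose $z\in\mathcal C$, and let $c\in\mathcal C$ be a point nearest to $x$. The point $(1-\gamma)c+\gamma z$ lies in $\mathcal C$ by convexity. By (5), its distance from $x^+$ is $(1-\gamma)\|x-c\|$. ∎

### B. Offline phase safety guarantee

The next result contains [4, Thm. 1], which assumes $s$-sparse observability in addition and concludes (4).

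**Theorem 1.** *Let $p>2s$, and suppose that:*

*i. for every $\Lambda\subseteq[p]$ with $|\Lambda|=p-2s$, each $v\in\ker\mathcal O_\Lambda$ satisfies $Hv=HAv=\dots=HA^{n-1}v=0$;*

*ii. $h$ is a CBF with constant $\gamma$.*

*Then there are maps $k_t:\mathbb R^{mt+p(t+1)}\to\mathbb R^m$ with the following property. For every initial state, every attack, and any inputs before time $n-1$, the feedback $u(t)=k_t(\mathcal D_t)$, $t\ge n-1$, gives*

$$\|x(t)\|_{\mathcal C}\le(1-\gamma)^{t-n+1}\,\|x(n-1)\|_{\mathcal C}\qquad\text{for all } t\ge n-1.\tag{7}$$

*In particular, both implications in (4) hold.*

*Proof.* Given $\mathcal D_t$, choose any plausible trajectory $\hat x$. Let $k_t(\mathcal D_t)$ be any $u$ for which $(\hat x(t),u)$ satisfies (2); one exists by Condition ii. On data with no plausible trajectory put $k_t=0$. Such data never occur, because the true trajectory $x$ is plausible.

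Fix $t\ge n-1$ and let $v=\hat x(0)-x(0)$, so that $\hat x(\tau)-x(\tau)=A^\tau v$ for $\tau\le t$. Each of $x$ and $\hat x$ fails to match at most $s$ sensors, so both match some set $\Lambda$ of $p-2s$ sensors. Thus $v\in\ker\mathcal O_\Lambda$. Condition i and (3) give $HA^tv=HA^{t+1}v=0$, that is,

$$H\hat x(t)=Hx(t),\qquad HA\hat x(t)=HAx(t).$$

The state enters (2) only through these two vectors, so $(x(t),u(t))$ satisfies (2) as well. Lemma 1 gives $\|x(t+1)\|_{\mathcal C}\le(1-\gamma)\|x(t)\|_{\mathcal C}$, and (7) follows by induction.

The right side of (7) tends to zero, and it equals zero when $x(n-1)\in\mathcal C$. As $\mathcal C$ is closed, this proves (4). ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 1.** The choices can be made explicit. Matching a given set of $p-s$ sensors is a linear system in $\hat x(0)$. Take the lexicographically first set for which this system is solvable, its solution of least Euclidean norm, and the input of least Euclidean norm satisfying (2) at $\hat x(t)$. The last step is the quadratic program of [4].

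**Remark 2.** The inequality $h(x(t+1))\ge(1-\gamma)h(x(t))$ does not by itself imply convergence to the safe set, even when that set is convex. Take the concave function $h(x)=x_1-\sqrt{x_1^2+x_2^2}$ and the sequence $x(t)=(2^t,1)$. With $a=2^t$,

$$\frac{h(x(t+1))}{h(x(t))}=\frac{a+\sqrt{a^2+1}}{2a+\sqrt{4a^2+1}}\le\frac{2a+1}{4a}\le\frac34 .$$

Since $h(x(t))<0$, the inequality holds with $\gamma=1/4$. Yet the Euclidean distance from $x(t)$ to the safe set $\{x_1\ge0,\ x_2=0\}$ is always $1$. Any proof of convergence must therefore use more about $h$, and Lemma 1 uses only that $h$ is affine.

### C. Online phase safety guarantee

This subsection assumes neither $p>2s$ nor Conditions i and ii. Fix $\gamma\in(0,1)$ and data $\mathcal D_t$ generated by (1), with $t\ge n-1$. Let $\mathcal X_t^\tau$ be the set of values at time $\tau$ of the plausible trajectories.

Call a set $\Gamma$ of $p-s$ sensors *consistent* if some trajectory matches all of them, and choose any such trajectory $x_t^\Gamma$. By linearity and (3), the trajectories matching $\Gamma$ are exactly

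$$\tau\mapsto x_t^\Gamma(\tau)+A^\tau v,\qquad v\in\ker\mathcal O_\Gamma.\tag{8}$$

As $\Gamma$ ranges over the consistent sets, these are all the plausible trajectories.

**Theorem 2** ([4, Thm. 2]). *An input $u$ satisfies (2) at every $x\in\mathcal X_t^t$ if and only if, for every consistent $\Gamma$, the pair $(x_t^\Gamma(t),u)$ satisfies (2) and*

$$\ker\mathcal O_\Gamma\subseteq\ker\big(HA^{t+1}-(1-\gamma)HA^t\big).\tag{9}$$

*If $\mathcal X_t^0,\dots,\mathcal X_t^{n-1}\subseteq\mathcal C$, then (9) holds for every consistent $\Gamma$.*

*Proof.* An inequality $b+Mv\ge0$ holds for all $v$ in a subspace exactly when $b\ge0$ and $M$ vanishes on that subspace. To see this, replace $v$ by $\lambda v$ and let $\lambda$ range over $\mathbb R$.

At the state $x_t^\Gamma(t)+A^tv$, condition (2) has this form. Here $M=HA^{t+1}-(1-\gamma)HA^t$, and $b\ge0$ is condition (2) at $x_t^\Gamma(t)$. With (8), this proves the equivalence.

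Under the last hypothesis, $h(x_t^\Gamma(\tau))+HA^\tau v\ge0$ for all $v\in\ker\mathcal O_\Gamma$ and $\tau\le n-1$. Hence $HA^\tau v=0$ for these $\tau$, and for all $\tau$ by (3). This gives (9). ∎

**Theorem 3** (cf. [4, Thm. 3]). *Suppose $\mathcal X_t^0,\dots,\mathcal X_t^{n-1}\subseteq\mathcal C$. Suppose also that, at each $\tau\ge t$, the pair $(x_\tau^\Gamma(\tau),u(\tau))$ satisfies (2) for every $\Gamma$ consistent with $\mathcal D_\tau$. Then*

$$\|x(\tau)\|_{\mathcal C}\le(1-\gamma)^{\tau-t}\|x(t)\|_{\mathcal C}\qquad\text{for all }\tau\ge t.$$

*Proof.* Let $\tau\ge t$. A trajectory plausible for $\mathcal D_\tau$ restricts to one plausible for $\mathcal D_t$, so $\mathcal X_\tau^k\subseteq\mathcal X_t^k\subseteq\mathcal C$ for $k\le n-1$. By Theorem 2 at time $\tau$, the input $u(\tau)$ satisfies (2) on all of $\mathcal X_\tau^\tau$, which contains $x(\tau)$. Apply Lemma 1 and induct on $\tau$. ∎

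**Remark 3.** For $t=n-1$, Theorem 3 gives (4), the conclusion stated in [4, Thm. 3]. For $t\ge n$ it gives convergence, and invariance from time $t$. Invariance from time $n-1$ can then fail, because $u(n-1),\dots,u(t-1)$ are unconstrained.

For example, take $n=1$, $A=B=H=1$, $q=0$, $C=(1,1,1)^\top$, $s=1$, $e\equiv0$, and $t=1$. Let $x(0)=0$, $u(0)=-1$, and $u(\tau)=1$ for $\tau\ge1$. All hypotheses hold and $x(0)\in\mathcal C$, but $x(1)=-1\notin\mathcal C$. This issue does not affect Theorem 1.

## IV. A planar vehicle example

We modify the vehicle of [4] to show that dropping sparse observability enlarges the scope of the offline theorem. The positions are $x_1,x_3$ and the velocities are $x_2,x_4$. After sampling, the velocities obey

$$x_2^+=\alpha x_2+\beta u_1,\qquad x_4^+=\alpha x_4+\beta u_2,$$

with $\alpha=\exp(-0.002)$ and $\beta=5(1-\alpha)>0$. Let $\mathcal C=\{x:|x_2|\le4,\ |x_4|\le4\}$. Give the vehicle three sensors for each velocity and none for position, so that $p=6$, and let $s=1$.

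The positions are unobservable even from all six sensors, so [4, Thm. 1] does not apply. However, any four sensors include one for each velocity. Every $v\in\ker\mathcal O_\Lambda$ with $|\Lambda|=4$ therefore has $v_2=v_4=0$. This property is preserved by $A$, so Condition i holds.

The point $z$ in (5) has

$$z_2=\frac{(\alpha-1+\gamma)x_2+\beta u_1}{\gamma},$$

and likewise for $z_4$. The inputs can give $z_2$ and $z_4$ any values, so Lemma 1 yields Condition ii for every $\gamma\in(0,1)$. Theorem 1 thus applies.

Suppose now that $x_2(3)>4$ and $x_4(3)=0$, and that the controller always selects $z_2=4$ and $z_4=0$. Then $x_2^+-4=(1-\gamma)(x_2-4)$, and (7) is an equality in the Euclidean norm. No better rate holds for all feedbacks of the kind used in the proof.

## V. Conclusions

The offline safety theorem of [4] rests on two facts. Under its kernel condition, any plausible trajectory imposes the same CBF condition as the true one. For affine constraints, that condition moves the state a fraction $\gamma$ of the way toward a safe point. Together they give invariance and geometric convergence without sparse observability. The argument assumes an exact model and noise-free intact sensors, and it does not reduce the combinatorial cost of finding a plausible trajectory.

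## References

[1] Y. Shoukry, P. Martin, P. Tabuada, and M. Srivastava, "Non-invasive spoofing attacks for anti-lock braking systems," in *Cryptographic Hardware and Embedded Systems*, 2013.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, no. 6, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, no. 8, 2016.

[4] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," in *Proc. IEEE Conf. Decision and Control*, 2024; arXiv:2409.08413.

[5] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[6] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," in *Robotics: Science and Systems*, 2017.

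[7] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Computationally efficient safe control of linear systems under severe sensor attacks," arXiv:2502.20718, 2025.

[8] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Secure safety filter design for sampled-data nonlinear systems under sensor spoofing attacks," arXiv:2505.06842, 2025.

[9] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, 1952.

[10] Y. Al-Eryani, "Runtime assurance under measurement attack: Necessary and sufficient observability conditions for learned control in radio access networks," arXiv:2610.00285, 2026.

[11] S. S. Mousavi, P. Mestres, and A. D. Ames, "Functional observers for output-feedback safety with high-order control barrier functions," arXiv:2609.14104, 2026.

[12] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

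[13] C.-W. Shu and S. Osher, "Efficient implementation of essentially non-oscillatory shock-capturing schemes," *J. Comput. Phys.*, vol. 77, no. 2, 1988.

[14] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.
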